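# Gain Escalation in Adaptive Modified RISE Control: Exact Thresholds Under Time-Varying Actuator Coupling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The adaptive modified RISE (AM-RISE) law gives each of $n$ control axes its own nondecreasing signum gain. When the actuators are coupled, each gain disturbs the other axes. This paper asks whether the gains can drive one another to infinity. Suppose that the commanded force rate is multiplied by an unknown bounded time-varying matrix with row dominance margin $\varepsilon$ and no prescribed upper bound. The force loop is shown to converge for all such matrices if and only if $\beta\le\varepsilon a\alpha+(a\sqrt\varepsilon+\sqrt{\beta/n})^2$, where $a$, $\alpha$ and $\beta$ are the linear, control-norm and adaptation gains. Otherwise a smooth periodic coupling makes every error and gain grow exponentially. For uncertainty bounded in the induced infinity norm and $\alpha=0$, the largest bound tolerated in all dimensions is the reciprocal of the step-response peak of a scalar PI loop. If a Lipschitz dominant matrix multiplies the force instead of its rate, the force loop converges for all gains. Versions for the fully actuated position loop are obtained at large linear gain.

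## I. INTRODUCTION

Robust integral of the sign of the error (RISE) control rejects smooth disturbances with a continuous input [1]. Johnston, Arrafi, Kidambi and Tiwari [2], building on [3], proposed the AM-RISE variant for quadrotors. Each axis has a signum gain that integrates the magnitude of its own error, and actuator uncertainty is measured in the induced infinity norm.

This combination raises a question. A large gain on one axis disturbs a second axis. The second gain rises, overshoots, and disturbs the first. Must this exchange stop?

The adaptation rule is classical for a single sliding variable [4], where it is known to overestimate the required gain [5]. It has also been used to tune RISE controllers [6]. The closest multivariable analysis known to us is that of Sun, Rantzer, Li and Robertsson [7]. They prove that per-channel adaptive linear gains stay bounded when the input matrix is a constant H-matrix with positive diagonal. When that matrix acts after the gains, they use a fixed diagonal scaling that makes it column dominant. A time-varying row dominant matrix need not have such a scaling. Zhao [8] finds exact gain regions for linear PI control under a lower bound on the symmetric part of the input Jacobian. That setting involves neither signum adaptation nor row dominance.

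The contributions are as follows.

1) For row dominant uncertainty in the force rate, a necessary and sufficient condition for convergence of the force loop is given, for all gains and all $n$ (Theorem 1). The proof compares the largest control signal with the product of the adaptive gains.
2) For rate uncertainty of infinity norm at most $\delta$, the exact dimension-free margin of the force loop is found when $\alpha=0$. For $n\ge2$, no tuning tolerates every $\delta<1$ (Theorem 2).
3) For the fully actuated position loop, the critical ratio $\beta/a^2$ at large $a$ is shown to be $\varepsilon(1-n^{-1/2})^{-2}$ (Theorem 3).
4) For Lipschitz row dominant uncertainty in the force itself, global convergence is proved for every $\beta$, $\alpha$ and $n$. The position loop requires $a$ to be large (Theorem 4).

Sections II and III describe the model and the controller. Section IV contains the theorems and proofs, Section V evaluates the thresholds, and Section VI concludes.

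## II. MATHEMATICAL MODEL

The maximum norm and its induced matrix norm are written $|\cdot|$. The Euclidean norm is written $\|\cdot\|$.

### A. UNCERTAIN ACTUATOR MODEL

Let $F\in\mathbb R^n$ be the force per unit mass, $-v$ its commanded rate, $-g$ the force demanded by the task, and $\eta$ the force error. An uncertain matrix $B(t)$ can enter on either side of the integrator:

$$\text{rate model:}\qquad \dot F=-B(t)v,\qquad \eta=F+g, \tag{1}$$

$$\text{magnitude model:}\qquad \dot F=-v,\qquad \eta=B(t)F+g. \tag{2}$$

Model (1) describes an uncertain motor coefficient. A first-order actuator $\dot F=J(t)(F_c-F)$ commanded by $F_c=F-\hat J^{-1}v$ gives $B=J\hat J^{-1}$. Model (2) describes an uncertain thrust map, and is the form used in [2, Eq. (9b)].

*Definition 1:* For $\varepsilon>0$, $\mathcal D_\varepsilon$ is the set of bounded measurable matrix functions with

$$B_{ii}(t)-\sum_{j\ne i}|B_{ij}(t)|\ge\varepsilon\qquad\text{for all } i,t .$$

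In particular, $|B(t)-KI|\le K-\varepsilon$ for a constant $K$ implies $B\in\mathcal D_\varepsilon$.

### B. FORCE AND POSITION LOOPS

In the *force loop*, $g$ is an unknown bounded Lipschitz function of time.

In the *position loop*, the tracking error obeys $\ddot\xi=F_a-C\dot\xi+d(t)$. Here $F_a=F$ in (1), $F_a=BF$ in (2), and $C$ is a constant drag matrix. The bounded Lipschitz signal $d$ collects gravity, disturbances and the reference acceleration. As in the position design of [2], all components of the force are treated as inputs. With $k_1,k_2>0$,

$$\eta=\ddot\xi+(k_1+k_2)\dot\xi+k_1k_2\xi,\qquad g=\big((k_1+k_2)I-C\big)\dot\xi+k_1k_2\xi+d. \tag{3}$$

Let $\bar\eta(t)=\max_{\tau\le t}|\eta(\tau)|$. The signals $\xi,\dot\xi,\ddot\xi$ are outputs of stable proper filters driven by $\eta$. Both loops therefore satisfy

$$|g|+|\dot g|\le D+\ell\bar\eta . \tag{4}$$

In the force loop $\ell=0$. In the position loop, $\ell$ depends only on $k_1,k_2,C$, while $D$ depends also on $d$, $\xi(0)$ and $\dot\xi(0)$.

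## III. CONTROL MODEL

### A. CONTROL LAW

Read componentwise, the law [2, Eqs. (34), (35)] is

$$v_i=a\eta_i+(\alpha\|F\|+\lambda_i)s_i,\qquad \dot\lambda_i=\beta|\eta_i|,\qquad \lambda_i(0)\ge0, \tag{5}$$

where $a,\beta>0$ and $\alpha\ge0$. In the notation of [2], $a=\alpha_1+1$, $\alpha=\alpha_F$ and $\beta=\beta_1$.

The signum is set-valued: $s_i$ is measurable, equals $\operatorname{sgn}\eta_i$ when $\eta_i\ne0$, and lies in $[-1,1]$ otherwise. The resulting differential inclusion has linear growth, so its solutions exist on $[0,\infty)$ and are locally Lipschitz [9].

*Definition 2:* A solution *converges* if $\lambda$ is bounded and $\eta\to0$. In the position loop this implies $\xi,\dot\xi\to0$.

### B. CLOSED-LOOP ERROR SYSTEM

Define

$$y_i=|\eta_i|,\qquad m_i=ay_i+\lambda_i,\qquad M=\max_i m_i .$$

An axis with $m_i=M$ is called a *leader*.

Boundedness of $M$ implies convergence. Indeed, bounded gains give $\eta\in\mathcal L_1$, and (4), (5) give $\dot\eta\in\mathcal L_\infty$, so Barbalat's lemma applies. In model (2) this uses bounds on $B^{-1}$ and $\dot B$, which hold in Theorem 4.

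Consider (1) with $B\in\mathcal D_\varepsilon$ and $|B|\le K$. We have $|v_j|\le M+\alpha\|F\|$ for every $j$, and $v_i\operatorname{sgn}\eta_i=m_i+\alpha\|F\|$ when $y_i>0$. Row dominance gives

$$\dot y_i\le K(M-m_i)-\varepsilon(M+\alpha\|F\|)+|\dot g|\qquad\text{a.e. on }\{y_i>0\}. \tag{6}$$

Derivatives below are taken at times when all the functions involved are differentiable. At such a time, $\dot M=\dot m_L$ for each leader $L$, and $y_i=0$ implies $\dot y_i=\dot m_i=0$. Moreover, if a running maximum has positive derivative, then it agrees with the underlying function in both value and derivative.

## IV. STABILITY ANALYSIS

### A. THE EXACT THRESHOLD

*Condition 1 (Adaptation Gain):*

$$\beta\le\varepsilon a\alpha+\Big(a\sqrt\varepsilon+\sqrt{\beta/n}\Big)^2 .$$

*Theorem 1:* Consider the force loop (1), (5).

(a) If Condition 1 holds, every solution converges for every $B\in\mathcal D_\varepsilon$.

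(b) If Condition 1 fails, then for $g=0$ there are a smooth periodic $B\in\mathcal D_\varepsilon$ and a smooth solution in which each $\eta_i$ and $\lambda_i$ equals $e^{\sigma t}$ times a positive periodic function, where $\sigma=\sqrt{\varepsilon\beta/n}$.

The proof uses two lemmas. The first uses a running maximum in the manner of Razumikhin.

*Lemma 1:* Suppose that $\dot\lambda_i=\beta y_i$ and that, almost everywhere on $\{y_i>0\}$,

$$\dot y_i\le K(M-m_i)-\varepsilon M-\varepsilon\alpha y_i+D_0+\ell\bar\eta$$

for constants $K>0$ and $D_0\ge0$. Then $M$ is bounded in each of the following cases:

(i) $\ell=0$ and Condition 1 holds;

(ii) $\alpha=0$ and $\beta(1-n^{-1/2})^2<a(\varepsilon a-\ell)$.

*Proof:* Adding $1$ to every $\lambda_i$ only increases $D_0$ by $\varepsilon$, so assume $\lambda_i\ge1$. Choose $\theta\ge0$, $0<c<1/n$ and $0<\varepsilon'<\varepsilon-\ell/a$ such that

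$$\theta a^2K\le c\beta,\qquad A:=\beta-\varepsilon a\alpha-\theta a^2\varepsilon'\le\big(a\sqrt{\varepsilon'}+\sqrt{c\beta}\big)^2. \tag{7}$$

To do so, take $\theta=\beta/(2na^2K)$ in case (i) and $\theta=0$ in case (ii). Both inequalities are then strict at $(\varepsilon',c)=(\varepsilon-\ell/a,\,1/n)$, so they hold nearby.

Define

$$N=\Big(M^2+\theta a^2\sum_j y_j^2\Big)^{1/2},\qquad \bar N(t)=\max\Big\{N_0,\ \max_{\tau\le t}N(\tau)\Big\}.$$

Then $M\le N\le\sqrt{1+n\theta}\,M$. Choose $N_0\ge N(0)$ so large that $D_0+\ell\bar\eta\le(\varepsilon-\varepsilon')M$ whenever $N=\bar N$. In case (ii) this is possible because $\bar\eta\le\bar N/a=M/a$ at those times.

Consider a time with $N=\bar N$. Fix a leader $L$ and put $u_j=ay_j/M\in[0,1)$. For $j\ne L$ we have $\dot y_j\le KM$ and $\lambda_j\le M$, so

$$\frac{\theta a^3y_j\dot y_j}{M^2}\le\theta a^2Ku_j\le c\beta u_j\le ca\frac{\dot\lambda_j}{\lambda_j}. \tag{8}$$

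If $y_L>0$, then $\dot y_L\le-\varepsilon'M-\varepsilon\alpha y_L$ and $\dot M=a\dot y_L+\beta y_L$. Hence

$$\frac{a\dot M}{M}+\frac{\theta a^3y_L\dot y_L}{M^2}\le Au_L-a^2\varepsilon'\le\frac{c\beta u_L}{1-u_L}=ca\frac{\dot\lambda_L}{\lambda_L}. \tag{9}$$

The second inequality follows from (7) and the Cauchy–Schwarz inequality

$$\big(a\sqrt{\varepsilon'}+\sqrt{c\beta}\big)^2\le\frac{a^2\varepsilon'}{u_L}+\frac{c\beta}{1-u_L}.$$

If $y_L=0$, both ends of (9) vanish.

The left sides of (8) and (9) sum to $aN\dot N/M^2$. Since $M\le N$ and $\dot\lambda_j\ge0$, it follows that

$$\frac{d}{dt}\log\bar N\le c\sum_j\frac{d}{dt}\log\lambda_j\qquad\text{a.e.}$$

Integrating and using $1\le\lambda_j\le\bar N$ gives

$$\bar N\le N_0\prod_j\lambda_j^{\,c}\le N_0\bar N^{\,nc}.$$

Because $nc<1$, $\bar N$ is bounded. ∎

*Lemma 2:* Let $v(t)\ne0$ and $|\dot F+Kv|\le r|v|$. For every $r'>r$ there is a matrix function $B$ with $\dot F=-Bv$ and $|B-KI|\le r'$. It is a smooth function of $(v,\dot F)$ and is unchanged when this pair is multiplied by a positive scalar.

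*Proof:* For a positive integer $p$, put

$$\pi_j=\frac{v_j^{2p-1}}{\sum_k v_k^{2p}},\qquad B=KI-(\dot F+Kv)\pi^T .$$

Since $\pi^Tv=1$, we have $Bv=-\dot F$. Hölder's inequality gives $\sum_j|\pi_j|\le n^{1/(2p)}/|v|$. Thus $|B-KI|\le n^{1/(2p)}r\le r'$ for large $p$. ∎

*Proof of Theorem 1:* (a) Insert $\|F\|\ge y_i-|g|$ into (6) and apply Lemma 1(i).

(b) We construct a motion in which the axes lead in turn, and then recover $B$ from Lemma 2. Failure of Condition 1 implies $n\ge2$ and the existence of a number $q$ with

$$2\sigma+\varepsilon(a+\alpha)<q<\frac\beta a\Big(1-\frac1n\Big). \tag{10}$$

*Step 1: the motion.* Let $T>0$ be small and $h=T^2$. All $O(\cdot)$ terms refer to $T\to0$. Choose smooth functions $\chi,\omega:\mathbb R\to[0,1]$ as follows.

- $\chi$ equals $1$ on $[0,T]$, vanishes outside $(-h,T+h)$, and is nonincreasing on $[T,T+h]$.
- $\omega$ equals $1$ within distance $h$ of $\{0,T\}$ and vanishes beyond distance $2h$.

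Put $f(t)=1-qt-\varepsilon\alpha\int_0^t\omega$. Let $\phi$ be the $nT$-periodic function equal to $h+\chi f$ on $[-h,nT-h]$, and let $\psi$ be the periodic solution of $\dot\psi=\beta\phi-\sigma\psi$. Both are smooth and positive. Define

$$F_i=\eta_i=e^{\sigma t}\phi(t-iT),\qquad \lambda_i=e^{\sigma t}\psi(t-iT).$$

Then $\dot\lambda_i=\beta|\eta_i|$, and (5) defines $v$ with all $s_i=1$.

The mean of $\phi$ is $1/n+O(T)$. Also $0<\psi\le\beta\max\phi/\sigma$, so $\dot\psi=O(1)$. Averaging the equation for $\psi$ therefore gives

$$\psi=\frac{\beta}{n\sigma}+O(T)=\frac\sigma\varepsilon+O(T).$$

In particular, $\dot\psi=\beta(1-1/n)+O(T)$ on $[0,T]$. For $\mu=a\phi+\psi$ we obtain

$$\mu(T)-\mu(0)=\big(\beta(1-1/n)-aq\big)T+O(T^2). \tag{11}$$

The coefficient of $T$ is positive by (10).

*Step 2: each leader satisfies $-\dot\eta_i>\varepsilon|v|$.* Let $i$ be a leader, and let $\tau\in[-h,nT-h)$ be its phase $t-iT$ modulo $nT$. Some axis has phase in $[0,T]$, and $\psi$ is constant up to $O(T)$. Hence $\phi(\tau)=1+O(T)$. This forces $\tau\in(-h,T+h)$ and $\chi(\tau)=1+O(T)$.

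If $\tau<0$, then $\mu(\tau)\le\mu(0)+O(T^2)$. The preceding axis has phase $\tau+T$, and $\mu(\tau+T)=\mu(T)+O(T^2)$. By (11), axis $i$ would not be a leader. Thus $\tau\ge0$, so $\dot\chi(\tau)\le0$ and

$$\dot\phi(\tau)\le-q-\varepsilon\alpha\,\omega(\tau)+O(T).$$

We also have $e^{-\sigma t}\|F\|\le1+\omega(\tau)+O(T)$. Indeed, if $\tau\in[h,T-h]$, all other components of $e^{-\sigma t}F$ equal $h$. Otherwise $\omega(\tau)=1$ and at most two components exceed $h$.

Since $|v|=e^{\sigma t}\mu(\tau)+\alpha\|F\|$, these estimates give

$$e^{-\sigma t}\big(-\dot\eta_i-\varepsilon|v|\big)\ge q-2\sigma-\varepsilon(a+\alpha)-O(T).$$

By (10), we can fix $T$ so that this is positive.

*Step 3: the matrix.* After division by $e^{\sigma t}$, all signals are periodic. By Step 2, $|v|-v_i$ has a positive minimum on the compact set of times in one period where $\dot\eta_i+\varepsilon|v|\ge0$. Also $v_i>0$. For large $K$ it follows that $0<\dot\eta_i+Kv_i<(K-\varepsilon)|v|$ for all $i$ and $t$. By periodicity,

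$$|\dot\eta+Kv|\le r|v|\qquad\text{for some } r<K-\varepsilon. \tag{12}$$

Lemma 2 with $r'=K-\varepsilon$ supplies a smooth periodic $B\in\mathcal D_\varepsilon$. ∎

*Remark 1:* The signum never switches along this solution, so the divergence does not depend on the solution concept. Positive multiples of $(\eta,\lambda)$ solve the same system. Escalation can therefore start from arbitrarily small errors and gains.

### B. UNCERTAINTY BOUNDED IN THE INFINITY NORM

Consider the scalar PI loop

$$\dot y=w-m,\qquad \dot\lambda=\beta y,\qquad m=ay+\lambda. \tag{13}$$

Its transfer function from $w$ to $m$ is $(as+\beta)/(s^2+as+\beta)$. Let $S$ be the step response and $\zeta=a/(2\sqrt\beta)$. For $\zeta=\cos\vartheta$ and $\tau=\sqrt\beta\,t$,

$$S=1+e^{-\tau\cos\vartheta}\,\frac{\sin(\tau\sin\vartheta-\vartheta)}{\sin\vartheta}.$$

The first critical point is at $\tau\sin\vartheta=2\vartheta$. The case $\zeta>1$ uses hyperbolic functions, and $\zeta=1$ is the limiting case. Thus there is a time $t_p$ with $\dot S>0$ on $[0,t_p)$, $\dot S(t_p)=0$, and

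$$P:=S(t_p)=\begin{cases}1+e^{-2\vartheta\cot\vartheta},&\zeta=\cos\vartheta<1,\\ 1+e^{-2},&\zeta=1,\\ 1+e^{-2\vartheta\coth\vartheta},&\zeta=\cosh\vartheta>1.\end{cases}$$

In all cases $1<P<2$.

*Theorem 2:* Consider the force loop (1), (5) with $B=I+\Delta(t)$, where $\Delta$ is measurable and $|\Delta(t)|\le\delta$.

(a) If $\delta\le1/P$, every solution converges, for every $n$ and every $\alpha\ge0$.

(b) If $\delta>1/P$ and $\alpha=0$, then for every sufficiently large $n$, some admissible periodic $\Delta$ gives an exponentially growing solution with $g=0$.

(c) For every $n\ge2$ and every choice of $a,\beta,\alpha$, there are $\delta<1$ and an admissible smooth periodic $\Delta$ that gives an exponentially growing solution with $g=0$.

*Proof:* (a) Put $w_i=\dot y_i+m_i$. Since $\delta<1$, almost everywhere on $\{y_i>0\}$ we have

$$w_i\le\delta M-(1-\delta)\alpha\|F\|+D\le\delta M+D.$$

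Fix $t\ge t_p$ with $y_i(t)>0$, and let $W=\delta\max_{[0,t]}M+D$. Let $\tau\le t_p$ be maximal such that $y_i>0$ on $(t-\tau,t]$, and put $t_0=t-\tau$. Variation of constants in (13) gives

$$m_i(t)=y_i(t_0)\dot S(\tau)+\lambda_i(t_0)\big(1-S(\tau)\big)+\int_0^\tau\dot S(\rho)\,w_i(t-\rho)\,d\rho .$$

The first term vanishes, because either $y_i(t_0)=0$ or $\tau=t_p$. Therefore

$$m_i(t)\le\lambda_i(t_0)+S(\tau)\big(W-\lambda_i(t_0)\big).$$

Since $m_i(t)>\lambda_i(t_0)$, the last bracket is positive, and $S(\tau)$ may be replaced by $P$. Monotonicity of $\lambda_i$ then gives

$$m_i(t)\le PW-(P-1)\lambda_i(t-t_p). \tag{14}$$

Suppose that $M$ is unbounded. Choose times $t_k\to\infty$ at which its running maximum has positive derivative. Along a subsequence these times share a leader $L$. Then $y_L(t_k)>0$ and $M_k:=M(t_k)\to\infty$.

By (14) and $\delta P\le1$, we have $\lambda_L(t_k-t_p)\le\Lambda:=PD/(P-1)$. Hence $\lambda_L\le\Lambda$ for all time, and $ay_L(t_k)\ge M_k-\Lambda$.

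On $[0,t_k]$ we have $\dot y_L\le M_k+D$. For large $k$, this implies $y_L\ge M_k/(2a)$ throughout $[t_k-1/(4a),t_k]$. Thus $\lambda_L(t_k)\ge\beta M_k/(8a^2)\to\infty$, a contradiction.

(b) Define a *pulse* by starting (13) at $(y,\lambda)=(0,x)$ with $0<x<1$, and applying $w=1$ on $[0,t_p]$ and $w=0$ afterwards. On $[0,t_p]$ we have $m=x+(1-x)S$. Since $a\dot y+\beta y=\dot m>0$ before $t_p$, the error $y$ is positive on $(0,t_p]$. After that, $\dot y\le-x$ until $y$ returns to zero. The pulse ends at this time $t_1$, with gain $x_1>x$.

Because $\delta P>1$, we can fix $x$, $T\in(0,t_p)$, $r<\delta$ and $\nu>1$ such that $rm\ge\nu$ on $[t_p-T,t_p]$. Put $R=(x_1/x)^{1/n}$, and take $n$ so large that $nT\ge t_1$ and $R^{t_p/T}\le\nu$.

For each $j\in\mathbb Z$, let axis $j$ modulo $n$ start a pulse multiplied by $R^j$ at time $jT$. Between its pulses, the axis rests with $\eta_i=s_i=0$. The gains are continuous because $R^jx_1=R^{j+n}x$.

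At any time, some pulse $j_0$ has age in $[t_p-T,t_p]$, and every pulse already started has $j\le j_0+t_p/T$. The quantity $\dot\eta_i+v_i$ equals $R^jw$ during pulse $j$ and vanishes at rest. Therefore

$$|\dot\eta+v|\le R^{j_0+t_p/T}\le\nu R^{j_0}\le r|v|.$$

Lemma 2 with $K=1$ and $r'=\delta$ gives an $nT$-periodic $\Delta$.

(c) It suffices to treat $n=2$, since further axes can rest. For small $h$, choose a smooth positive function $x_1$ with $x_1(t+2)=4x_1(t)$, and with $\dot x_1<0$ except within distance $h$ of the even integers. Arrange that $x_1\to4^{\lfloor t/2\rfloor}$ in $\mathcal L_1[0,2]$ as $h\to0$. Put

$$x_2(t)=2x_1(t-1),\qquad X_i(t)=\int_{-\infty}^t x_i .$$

As $h\to0$, $(X_1,X_2)$ converges locally uniformly. Its limit is $(2/3,5/6)$ at $t=0$ and $(5/3,4/3)$ at $t=1$. We can therefore fix $h$ so that $\dot x_i\ge0$ implies $X_i<\max(X_1,X_2)$.

Set $F_i=\eta_i=x_i(t/T)$ and $\lambda_i=\beta TX_i(t/T)$, which satisfy the adaptation law. As $T\to\infty$, uniformly on $[0,2T]$,

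$$v_i=\beta TX_i(t/T)+O(1),\qquad \dot\eta_i=\dot x_i(t/T)/T .$$

Where $\dot x_i\ge0$, the gap $|v|-v_i$ is of order $T$. Hence $0<v_i+\dot\eta_i<|v|$ everywhere for large $T$. The pair $(v,\dot\eta)$ is multiplied by $4$ in each period, so $|\dot\eta+v|\le r|v|$ for some $r<1$. Apply Lemma 2 with $K=1$. ∎

### C. POSITION LOOP

*Theorem 3:* Consider the position loop (1), (3), (5), with $k_1,k_2,C,d$ and $\alpha\ge0$ fixed.

(a) If $\beta(1-n^{-1/2})^2<a(\varepsilon a-\ell)$, every solution converges for every $B\in\mathcal D_\varepsilon$.

(b) Fix $b$ with $b(1-n^{-1/2})^2>\varepsilon$, and let $\beta=ba^2$. For every sufficiently large $a$, some $B\in\mathcal D_\varepsilon$ gives a solution whose position error grows exponentially.

*Proof:* (a) Drop the term containing $\alpha$ from (6), use (4), and apply Lemma 1(ii).

(b) Take the motion $(\eta^0,\lambda^0,v^0)$ of Theorem 1(b) for the gains $(a,\beta,\alpha)=(1,b,0)$, together with its constants $\sigma,K,r$ from (12). Put

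$$\eta(t)=\eta^0(at),\qquad \lambda(t)=a\lambda^0(at).$$

These satisfy the adaptation law. Solve (3) for $\xi$ with zero initial data, and put $F=\eta-g$. Then

$$v_i=av_i^0(at)+\alpha\|F\|,\qquad \dot F=a\dot\eta^0(at)-\dot g .$$

By (4), $\|F\|$ and $|\dot g|$ are at most a constant times $e^{\sigma at}$, while $|v^0(at)|$ is at least a positive constant times $e^{\sigma at}$. These constants do not depend on $a$. Thus (12) gives $|\dot F+Kv|\le(r+O(1/a))|v|$ uniformly for $t\ge0$.

For large $a$, Lemma 2 supplies $B\in\mathcal D_\varepsilon$. The filter from $\eta_i$ to $\xi_i$ has a positive impulse response, so $\xi_i$ grows exponentially. ∎

*Remark 2:* Saturating the adaptation removes the restriction on $\beta$. Suppose that $\dot\lambda_i=\beta\min\{y_i,1\}$. Whenever the running maximum of $M$ increases, (6) gives

$$\dot M\le\beta+aD-(\varepsilon a-\ell)M.$$

Hence $M$ is bounded if $\varepsilon a>\ell$. Barbalat's lemma applied to $\min\{y_i,1\}$ then gives convergence.

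### D. UNCERTAINTY AFTER THE INTEGRATOR

*Theorem 4:* Consider (2), (5) with a Lipschitz $B\in\mathcal D_\varepsilon$ satisfying $|B|\le K$ and $|\dot B|\le\delta_1$. If

$$a\varepsilon^3>K\ell\max\{\varepsilon,\delta_1\},$$

then every solution converges, for every $n$, $\beta>0$ and $\alpha\ge0$. In the force loop this condition always holds.

*Proof:* Let $|e_L|=|e|>0$ for a vector $e$. Row dominance gives

$$(Be)_L\operatorname{sgn}e_L\ge\varepsilon|e|. \tag{15}$$

In particular, $|B^{-1}|\le1/\varepsilon$.

Put $G=B^{-1}g$, $e=B^{-1}\eta=F+G$ and $E=|e|$. In these coordinates the gains act after $B$, so the maximum norm can be used as in System (I) of [7]. Let $\bar E$ be the running maximum of $E$. By (4), for some constant $D_1$,

$$|\dot G|\le D_1+\ell_1\bar E,\qquad \ell_1=\frac{K\ell\max\{\varepsilon,\delta_1\}}{\varepsilon^2}<a\varepsilon .$$

When $E=|e_L|>0$, (15) shows that $\eta_L$ has the sign of $e_L$ and that $y_L\ge\varepsilon E$. Therefore

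$$\dot E\le-a\varepsilon E-\lambda_L+|\dot G|,\qquad \dot\lambda_L\ge\beta\varepsilon E. \tag{16}$$

Thus $\bar E$ cannot increase while it exceeds $D_1/(a\varepsilon-\ell_1)$. So $E$ is bounded, and $|\dot G|\le H$ for a constant $H$.

With $z_+=\max\{z,0\}$, define

$$U=\frac12E^2+\frac1{2\beta\varepsilon}\sum_i(H+1-\lambda_i)_+^2 .$$

By (16),

$$\dot U\le E(H-\lambda_L)-E(H+1-\lambda_L)_+\le-E .$$

The inequality $\dot U\le-E$ also holds when $E=0$. Hence $E\in\mathcal L_1$. Since $|\eta|\le KE$, both $\eta$ and $\lambda$ are bounded, and the solution converges. ∎

*Remark 3:* With $B=I+\Delta$, Theorem 4 applies to the position model of [2] whenever $|\Delta|\le\delta<1$. It retains the term $\Delta\dot F$, which is absent from [2, Eq. (17)]. It is global, and it does not require the condition $\alpha_F\ge\delta_1$ imposed there. Some assumption on $\Delta$ itself is needed, since a bound on $\dot\Delta$ alone admits $\Delta=-I$.

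## V. NUMERICAL RESULTS

The tables evaluate the force-loop thresholds for $\alpha=0$. No simulations are used.

**TABLE 1:** Largest value of $\beta/(\varepsilon a^2)$ that is safe for all of $\mathcal D_\varepsilon$ (Theorem 1).

| $n$ | 1 | 2 | 3 | 4 | 6 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $(1-n^{-1/2})^{-2}$ | $\infty$ | 11.657 | 5.598 | 4 | 2.856 | 1 |

**TABLE 2:** Largest bound on $|\Delta|$ that is safe in all dimensions (Theorem 2).

| $\zeta$ | $\to0$ | $1/2$ | $1/\sqrt2$ | 1 | 2 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $1/P$ | 0.5 | 0.770 | 0.828 | 0.881 | 0.954 | 1 |

For the outer-loop gains of [2], namely $a=3$, $\alpha=0.01$ and $n=3$, Condition 1 is approximately $\beta\le50.45\,\varepsilon$.

Escalation requires substantial uncertainty. By Theorem 2, the force loop converges for every tuning and every dimension when $|\Delta|\le1/2$. No larger constant has this property, because $P\to2$ as $\zeta\to0$.

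## VI. CONCLUSION

The per-axis gains of AM-RISE control can escalate without bound when a time-varying row dominant matrix multiplies the commanded force rate. Condition 1 decides exactly when this is possible in the force loop. For three axes at large linear gain, the critical ratio in the position loop is $\beta/a^2=(3+\tfrac32\sqrt3)\varepsilon$. Given enough linear gain, escalation is excluded if the adaptation is saturated or if a Lipschitz dominant uncertainty acts after the integrator.

Two problems remain open here: the exact infinity-norm margin for a fixed number of axes, and the underactuated coupling between the position and attitude loops.
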